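# High-order CPD estimation beyond the square-root rank barrier, for random factors of fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A $Q$-order tensor of size $N\times\cdots\times N$ has $n=N^Q$ entries. Its Canonical Polyadic Decomposition (CPD) can be identifiable up to a rank of order $n/\log n$. Retrieval from the third-order cores of its Tensor Train (TT) stops near rank $\sqrt n$, as do the known polynomial-time algorithms for unstructured factors. We show that this barrier disappears when $N$ is fixed, $Q$ grows, the factor columns are drawn independently from an isotropic law with non-atomic directions, and the weights have random signs. This model includes real and complex Gaussian factors and random Vandermonde factors.

For every fixed $\eta>0$, a CPD with up to $n^{1-\eta}$ terms is retrieved with high probability in time polynomial in $n$. The weights may have arbitrary magnitudes within $n$ bits of dynamic range. In white Gaussian noise, the error matches the Cramér–Rao bound for unstructured factors to leading order, provided that every weight exceeds $n^\eta$ times the noise level of one entry. In time $n^{O(\log\log n)}$, the same algorithm comes within a polylogarithmic factor of the generic rank.

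**Keywords:** Canonical polyadic decomposition, tensor trains, overcomplete decomposition, Cramér–Rao bound, harmonic retrieval.

## 1. Introduction

Unlike a matrix, a tensor can determine its rank-one terms even when they outnumber its dimensions. A rank-one tensor of order $Q$ and size $N\times\cdots\times N$ has $d=Q(N-1)+1$ free parameters. With $n=N^Q$ entries, generic uniqueness of a rank-$R$ CPD therefore requires $R\le n/d$. This count is nearly sufficient, for instance when $N=2$ or $3$ and $Q$ is large [3].

Algorithms stop much earlier. For unstructured factors, simultaneous diagonalization [4, 5], subspace methods [6], Koszul flattenings [7] and sum-of-squares methods [8] have polynomial-time guarantees for ranks of order at most $\sqrt n$. For fixed $Q$ and growing $N$, Wein [9] proved that low-degree polynomials fail beyond this threshold, even with random factors. The recent preprint [10] studies ranks beyond the threshold at fixed order. For Vandermonde factors, algebraic methods reach about $\lceil N/2\rceil^Q$ terms [11], which is still a fixed power of $n$ below the parameter count. Noise creates a similar gap: a term dominates white noise in a balanced unfolding only when its norm is about $n^{1/4}$ times the noise level [12].

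Zniyed, Boyer, de Almeida and Favier [1] considered tensors of high order and small dimensions. They showed that the TT-SVD [2] turns a CPD with full column rank factors into a train of coupled third-order CPDs, from which their JIRAFE algorithms retrieve the factors. They left open the case where the rank exceeds the dimensions. Behind that question lies a broader one: how many terms can be retrieved efficiently from a high-order tensor, and does a reduction to order three lose anything?

We answer it for random factors, with $N$ fixed and $Q\to\infty$. The following results hold with probability tending to one in the model of Definition 1, which assumes independent isotropic columns with non-atomic directions, and random signs. Here $T\le n$ is the number of bits of dynamic range and accuracy.

- For every fixed $\eta>0$, a noiseless CPD with $R\le n^{1-\eta}$ terms is retrieved in $T^2n^{O(\log(2/\eta))}$ operations. The rank need not be known (Corollary 1). Above $n^{2/3}$ terms, no third-order reshaping has these terms as a minimal decomposition (Lemma 4).
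- In white Gaussian noise of variance $\sigma_0^2$, it suffices that the weights exceed $n^\eta\sigma_0$. To first order, each term is then estimated as accurately as if all the others were known (Corollary 1).
- With $T^2n^{O(\log\log n)}$ operations, the rank may be as large as $n/(4Q^6)$ (Corollary 2). For weights of comparable size, the factors are estimated consistently up to a rank of order $n/(Q\log Q)$ (Theorem 5). This is within a factor $O(\log\log n)$ of the parameter count.

We know of no earlier polynomial-time guarantee for unstructured factors that exceeds $\sqrt n$ by a power of $n$. There is no conflict with [9], because the exponent of our running time grows with $N$.

The ingredients of the algorithm are classical. The terms of a random tensor lie near maxima of its multilinear form [13, 14]. Such maxima can be approximated on products of grids [15] and refined by the higher-order power method [18]. Alternating detection, refitting and cancellation is the principle of CLEAN [16] and RELAX [17]. Random signs are a familiar assumption in sparse recovery [19].

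Two facts make these ingredients work at high order. First, a grid with a *bounded* number of points per mode has polynomial size, yet loses only a small power of $n$ in correlation. Second, the data-dependent errors left by cancellation continue to add up like independent variables. The second fact is the main technical result (Theorem 3). Without it, the analysis of cancellation would itself stop at $R\approx\sqrt n$.

Section 2 gives the model and the tools, and Section 3 records the limits of third-order reductions. Section 4 describes the tensor near each of its terms. Section 5 controls the interference between terms. Section 6 contains the algorithms and the main theorem. Section 7 concludes, and the longer proofs are in the Appendix.

## 2. Notations and probabilistic background

Tensors are identified with vectors of $\mathbb C^n$, and $\langle x,y\rangle=x^*y$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the operator norm of a matrix. The Frobenius norm of a matrix is $\|\cdot\|_F$. Derivatives of non-holomorphic maps are real derivatives.

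The dimension $N\ge2$ is fixed. The positive constants $C,c$, which may change from line to line, depend only on $N$ and on the law in (H1) below. The order $Q$ is always assumed sufficiently large in terms of all fixed parameters. Costs count arithmetic operations, square roots and comparisons.

### 2.1. Random CPD

**Definition 1.** A noisy random CPD is a tensor

$$\mathcal Y=\sum_{r=1}^R\mathcal X_r+\mathcal N,\qquad \mathcal X_r=\lambda_r a_r,\qquad a_r=a_{r1}\otimes\cdots\otimes a_{rQ},$$

satisfying two hypotheses.

**(H1)** The $a_{rq}$ are independent unit vectors of $\mathbb C^N$ with a common law that does not depend on $Q$. This law satisfies $\mathbb E\,aa^*=I/N$, and two independent samples are almost surely not collinear.

**(H2)** The weights and noise entries are $\lambda_r=s_r\lambda_r^\circ$ and $\mathcal N_k=s_{R+k}\mathcal N_k^\circ$. The vector $s$ is uniform on $\{\pm1\}^{R+n}$ and independent of $(a,\lambda^\circ,\mathcal N^\circ)$. The complex numbers $\lambda_r^\circ$ and $\mathcal N_k^\circ$ are arbitrary.

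Factor matrices with independent standard real or complex Gaussian entries fit this model. The column norms go into the weights, and changing the sign of a column preserves its law. Another example is harmonic retrieval, where $a=N^{-1/2}(e^{\mathrm ik\theta})_{0\le k<N}$ with $\theta$ uniform, and the amplitudes have independent uniform phases.

### 2.2. Power steps and grids

**Definition 2.** For $x=x_1\otimes\cdots\otimes x_Q$, the fiber $f_q(\mathcal Z,x)\in\mathbb C^N$ is defined by

$$\langle y,f_q(\mathcal Z,x)\rangle=\langle x_1\otimes\cdots\otimes x_{q-1}\otimes y\otimes x_{q+1}\otimes\cdots\otimes x_Q,\ \mathcal Z\rangle .$$

A *power step* on $\mathcal Z$ replaces $x$ by $\bigotimes_q f_q(\mathcal Z,x)$, with each factor normalized. It costs $O(Qn)$ operations. The *estimate* attached to a unit $x$ is $\langle x,\mathcal Z\rangle x$.

Unit rank-one tensors are always written with unit factors.

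**Lemma 1.** For $1<\Delta\le e^Q$, there is an explicit set $\mathbb G_\Delta$ of at most $(CQ/\log\Delta)^{(N-1)Q}$ unit rank-one tensors with the following property. Every unit rank-one tensor $a$ satisfies $|\langle g,a\rangle|\ge1/\Delta$ for some $g\in\mathbb G_\Delta$.

*Proof.* Put $\theta=(\log\Delta)/Q\le1$. Divide a vector of $\mathbb C^N$ by an entry of largest modulus. Round the real and imaginary parts of the other entries to multiples of $\sqrt{\theta/N}$, and normalize. There are at most $(C/\theta)^{N-1}$ possible results. The squared cosine between the vector and its rounding is at least $1-\theta/2\ge e^{-2\theta}$. Take all tensor products of the possible results. ∎

### 2.3. Concentration

Let $F$ be a vector-valued function of a sign vector $s$, and let $s^{(k)}$ be $s$ with its $k$-th sign flipped. We write $\nabla F(s)$ for the real matrix with columns $F(s)-F(s^{(k)})$, complex coordinates being split into real and imaginary parts.

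**Lemma 2.** Suppose that $F(-s)=-F(s)$ and $\|\nabla F(s)\|_F\le b$ for all $s$. Then, for uniform $s$ and $\ell>0$,

$$\mathbb P\{\|F\|>b(\ell+\tfrac12)\}\le e^{-\ell^2}.$$

*Proof.* Since $\mathbb EF=0$, the Efron–Stein inequality gives $\mathbb E\|F\|^2\le b^2/4$. A real function $f$ with $\sum_k(f(s)-f(s^{(k)}))_+^2\le b^2$ everywhere satisfies $\mathbb P\{f>\mathbb Ef+b\ell\}\le e^{-\ell^2}$ [21, Theorem 5.3]. Apply this to $f=\|F\|$. ∎

**Lemma 3** (Chernoff bounds).

1. Let $S$ be a sum of independent variables in $[0,b]$. If $y\ge6\,\mathbb ES$, then $\mathbb P\{S\ge y\}\le2^{-y/b}$.
2. Independent positive semidefinite $n\times n$ matrices with $\|M_i\|\le b$ satisfy $\mathbb E\|\sum_iM_i\|\le(e-1)\|\sum_i\mathbb EM_i\|+b\log n$ [22, Theorem 5.1.1].

## 3. Limits of third-order reductions

A third-order reshaping merges the $Q$ modes into three groups. The TT-SVD instead produces cores of size $R_{q-1}\times N\times R_q$, where $R_q\le N^{\min(q,Q-q)}$.

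**Lemma 4.** Every TT-core produced by the TT-SVD has canonical rank at most $\sqrt{Nn}$. Every third-order reshaping has canonical rank at most $n^{2/3}$.

*Proof.* A third-order tensor is the sum of its fibers along any one mode, so its rank is at most the product of any two of its dimensions. For a core, this gives $N\min(R_{q-1},R_q)\le N^{1+\min(q-1,Q-q)}\le N^{(Q+1)/2}$. For a reshaping, take the two smallest dimensions. ∎

Above these values, the $R$ original terms do not give a minimal decomposition of the third-order tensor. Even an exact third-order CPD solver would not return them.

## 4. Local structure of a random high-order CPD

For a unit rank-one tensor $a=\bigotimes_qa_q$, define

$$W(a)=\bigotimes_{q=1}^Q\big(a_qa_q^*+\delta(I-a_qa_q^*)\big),\qquad\delta=Q^{-1/2}.$$

This operator fixes $a$ and damps a component by $\delta$ for each mode in which it is orthogonal to $a$. Thus $\|W(a)\mathcal F\|$ measures the part of a perturbation $\mathcal F$ that matters near $a$.

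Let $\Pi(a)$ be the orthogonal projector onto the tangent space of the rank-one tensors at $a$. This space has dimension $d$ and is spanned by the tensors obtained by replacing one factor of $a$. Write $W_r=W(a_r)$ and $\Pi_r=\Pi(a_r)$. Direct computation and (H1) give

$$\|W_r\|=1,\qquad \operatorname{tr}W_r^2\le e^N,\qquad \mathbb EW_r^2\preceq\frac{e^N}{n}I,\qquad\|\Pi_r\mathcal F\|\le\sqrt Q\,\|W_r\mathcal F\|. \tag{1}$$

Let $A$ be the $R\times R$ block matrix with blocks $A_{ri}=W_rW_i$ for $r\ne i$ and $A_{rr}=0$. The first theorem says that the terms are weakly coupled.

**Theorem 1.** Under (H1), there is a constant $c_0\in(0,1/(4N)]$ with the following property. Let $n^{-c_0}\le\varepsilon\le1$ and $R\le\varepsilon^2n$. Let $\mathbb G$ be a deterministic set of at most $e^{Q^2}$ unit rank-one tensors. For $g\in\mathbb G$, let $r(g)$ be an index maximizing $\|W_rg\|$. With probability at least $1-C/Q$:

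1. $\prod_q\frac12(1+|\langle a_{rq},a_{iq}\rangle|)\le n^{-4c_0}$ for all $r\ne i$, and hence $|\langle a_r,a_i\rangle|\le n^{-4c_0}$.
2. $\sum_{i\ne r}\|W_rW_i\|_F^2\le C\varepsilon^2$ for all $r$.
3. $\sum_{i\ne r(g)}\|W_ig\|^2\le C\varepsilon^2$ for all $g\in\mathbb G$.
4. $\|A\|\le\varepsilon Q$.

*Proof.* See Appendix 8.1.

Let $\mathbb B(a)$ be the set of nonzero multiples of the tensors $\bigotimes_q(a_q+v_q)$ with $v_q\perp a_q$ and $\sum_q\|v_q\|^2\le1/Q$. A unit tensor in $\mathbb B(a)$ is within distance $Q^{-1/2}$ of a unit multiple of $a$. The second theorem describes power steps in this neighborhood. The perturbation may be much larger than the term itself in Euclidean norm.

**Theorem 2.** There are absolute constants $\omega_0,C>0$ with the following property. Let $a$ be a unit rank-one tensor and $W=W(a)$. There is a smooth map $h$ on $\{\omega\in\mathbb C^n:\|\omega\|\le\omega_0\}$ with

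$$h(0)=0,\qquad\|h\|\le\tfrac1{10},\qquad\|Dh\|\le C,\qquad\|D^2h\|\le C,$$

that describes the power steps as follows. Let $\mathcal Z=\lambda a+\mathcal F$ with $\lambda\ne0$, and suppose that $\omega=QW\mathcal F/\lambda$ has norm at most $\omega_0$. Power steps on $\mathcal Z$ started in $\mathbb B(a)$ are well defined and stay in $\mathbb B(a)$. After $K$ steps the estimate is

$$\lambda W\big(a+h(\omega)+\rho_K\big),\qquad\|\rho_K\|\le C2^{-K}. \tag{2}$$

Moreover,

$$\|\lambda Wh(\omega)-\Pi(a)\mathcal F\|\le CQ^2\|W\mathcal F\|^2/|\lambda|. \tag{3}$$

*Proof.* See Appendix 8.2.

## 5. Interference between the rank-one terms

Weak terms become visible only after the strong ones have been subtracted. Suppose that each term leaves an error of size $\mu$. The correlation of one error with an unrelated rank-one tensor is about $\mu/\sqrt n$. The triangle inequality then bounds the total interference by $\mu R/\sqrt n$, which is useless beyond $R=\sqrt n$.

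Independent errors would give $\mu\sqrt{R/n}$ instead. The actual errors are dependent, since each is computed from all the data. We show that they nevertheless satisfy this better bound, up to a power of $Q$.

### 5.1. An idealized cancellation scheme

Fix deterministic parameters $\Delta,\varepsilon,\mu,\sigma$ and an integer $T$ such that

$$\Delta\ge2,\qquad n^{-c_0}\le\varepsilon\le\frac1{\Delta Q^3},\qquad R\le\varepsilon^2n,\qquad \sigma\le\frac{\mu}{\Delta Q^3},\qquad1\le T\le n, \tag{4}$$

with $\mu>0$. We consider data satisfying

$$\max_r|\lambda_r|\le2^T\mu,\qquad\max_k|\mathcal N_k|\le\sigma. \tag{5}$$

Stage $t$ uses the threshold $\mu_t=2^{T-t}\mu$. Fix a piecewise polynomial $C^2$ function $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. An estimate $\widetilde{\mathcal X}$ will be subtracted with the weight $\chi(\|\widetilde{\mathcal X}\|/\mu_t)$.

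We write the error left by term $r$ as $W_r\xi_r$. Let $h_r$ be the map of Theorem 2 for $a_r$. Set $\Phi_{r,t}(\lambda,z)=\lambda a_r$ if $|\lambda|<\mu_t/2$. Otherwise set

$$\Phi_{r,t}(\lambda,z)=\lambda\Big[a_r-\chi\Big(\frac{|\lambda|\,\|a_r+W_rh_r(\omega)\|}{\mu_t}\Big)\big(a_r+h_r(\omega)\big)\Big],$$

where

$$\omega=\frac Q\lambda\Big(1-\chi\Big(\frac{4Q\|z\|}{\omega_0\mu_t}\Big)\Big)z. \tag{6}$$

The cutoff in (6) ensures that $\|\omega\|\le\omega_0\mu_t/(2|\lambda|)\le\omega_0$. It is inactive when $\|z\|\le\omega_0\mu_t/(4Q)$. Define

$$\xi_r^0=\lambda_ra_r,\qquad\mathcal F_r^t=\mathcal N+\sum_{i\ne r}W_i\xi_i^t,\qquad\xi_r^{t+1}=\Phi_{r,t+1}(\lambda_r,W_r\mathcal F_r^t). \tag{7}$$

This recursion uses the true factors and serves only in the analysis. It is defined for every sign vector, including those on which the algorithm fails.

### 5.2. Stability under sign changes

**Theorem 3.** Assume (4) and (5). Fix $\lambda^\circ$, $\mathcal N^\circ$ and factors satisfying the conclusions of Theorem 1 with $\mathbb G=\mathbb G_\Delta$. Then $\xi^t=(\xi_r^t)_r$ satisfies

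$$\|\nabla\xi^t(s)\|\le C\mu_t\qquad\text{for every }s\text{ and every }t\le T. \tag{8}$$

With probability at least $1-1/Q$ over $s$, for all $t\le T$, all $r$ and all $g\in\mathbb G_\Delta$,

$$\|W_r(\mathcal F_r^t-\mathcal N)\|\le CQ\varepsilon\mu_t,\qquad\|W_r\mathcal N\|\le CQ\sigma, \tag{9}$$

$$\Big(\sum_q\|f_q(\mathcal F_{r(g)}^t,g)\|^2\Big)^{1/2}\le\frac{C\mu_t}{\Delta Q}. \tag{10}$$

*Proof.* See Appendix 8.3.

**Remark 1.** The bound (8) involves the current threshold, not the largest weight. Changing the sign of a strong term also changes the sign of its estimate, and the two changes nearly cancel. This is why the weights may have very different sizes.

## 6. Estimation algorithms

### 6.1. Algorithmic description

The algorithm keeps a list of pairs $(x,\widehat{\mathcal X})$. The unit rank-one tensor $x$ is a direction, and $\widehat{\mathcal X}$ is the tensor currently subtracted for that direction.

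> **Algorithm 1.** Scan, refit and cancel
>
> **Input:** $\mathcal Y$, $\Delta$, $\mu$, $T$.
>
> **Output:** estimated rank-one terms.
>
> Start with an empty list and set $K=T+\lceil3\log_2n\rceil$. For $t=1,\dots,T$:
>
> 1. *Residual.* Set $\mathcal E=\mathcal Y-\sum\widehat{\mathcal X}$, and keep $\mathcal E$ fixed throughout this stage.
> 2. *Scan.* For each $g\in\mathbb G_\Delta$ with $|\langle g,\mathcal E\rangle|\ge\mu_t/(4\Delta)$, obtain $x$ from $g$ by one power step on $\mathcal E$. Append $(x,0)$ if $|\langle x,x'\rangle|\le1/2$ for every direction $x'$ already listed.
> 3. *Refit.* For each listed pair, put $\mathcal Z=\mathcal E+\widehat{\mathcal X}$ and update $x$ by $K$ power steps on $\mathcal Z$. Set $\widetilde{\mathcal X}=\langle x,\mathcal Z\rangle x$ and $\widehat{\mathcal X}=\chi(\|\widetilde{\mathcal X}\|/\mu_t)\widetilde{\mathcal X}$.
>
> Return the tensors $\widetilde{\mathcal X}$ of the last stage whose norm is at least $\mu$.

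### 6.2. Accuracy and computational cost

**Theorem 4.** Assume (H1), (H2) and (4). Outside an event of probability at most $C/Q$, the following holds whenever (5) does. Algorithm 1 uses at most

$$T^2\,(CQ/\log\Delta)^{(N-1)Q}$$

operations. Its outputs can be labeled $\widetilde{\mathcal X}_r$ by distinct indices $r$. Every term with $|\lambda_r|\ge2\mu$ is represented, and none with $|\lambda_r|<\mu/2$ is. Each output satisfies

$$\|\widetilde{\mathcal X}_r-\mathcal X_r\|\le\frac{C\mu}{\Delta Q^{3/2}},\qquad\|\widetilde{\mathcal X}_r-\mathcal X_r-\Pi_r\mathcal N\|\le C\Big(Q^{3/2}\varepsilon\mu+\frac{Q^4\sigma^2}{\mu}\Big). \tag{11}$$

*Proof.* See Appendix 8.4.

**Corollary 1** (polynomial time). Fix $\eta\in(0,1)$. Assume (H1), (H2) and $R\le n^{1-\eta}$, and let $\Lambda\ge\max_r|\lambda_r|$ be a known deterministic bound. In each case below, with probability tending to one, Algorithm 1 returns exactly $R$ terms in $T^2n^{C\log(2/\eta)}$ operations.

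1. Let $\mathcal N=0$, let $\mu\le\frac12\min_r|\lambda_r|$, and suppose that $T=\lceil\log_2(\Lambda/\mu)\rceil\le n$. Then every term is retrieved with error at most $\mu$.
2. Let $\mathcal N$ be real or circular white Gaussian noise of known variance $\sigma_0^2$, independent of the terms. Suppose that $\min_r|\lambda_r|\ge n^\eta\sigma_0$ and $T=\lceil\log_2(\Lambda/\sigma_0)\rceil\le n$. Then

$$\max_r\|\widetilde{\mathcal X}_r-\mathcal X_r-\Pi_r\mathcal N\|=o(\sigma_0),\qquad\sum_r\|\widetilde{\mathcal X}_r-\mathcal X_r\|^2=(1+o(1))\,Rd\,\sigma_0^2.$$

*Proof.* Replacing $\eta$ by $\min(\eta,2c_0)$ changes only $C$. Take $\varepsilon=n^{-\eta/2}$ and $\Delta=n^{\eta/5}$. Then $Q/\log\Delta=5/(\eta\log N)$, which gives the cost. The first case is Theorem 4 with $\sigma=0$.

In the second case, take $\mu=n^{\eta/4}\sigma_0$ and $\sigma=2\sigma_0\sqrt{\log n}$. Condition (4) holds, and (5) holds with probability at least $1-2/n$. The second bound in (11) is $O(Q^5n^{-\eta/4}\sigma_0)$. Each $\|\Pi_r\mathcal N\|^2$ has mean $d\sigma_0^2$ and standard deviation at most $\sqrt{2d}\,\sigma_0^2$. Their sum therefore has standard deviation at most $R\sqrt{2d}\,\sigma_0^2$. Since $d\to\infty$, Chebyshev's inequality finishes the proof. ∎

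**Remark 2.** Consider unstructured real factors in real noise, or unstructured complex factors in circular noise. The Cramér–Rao bound for $\mathcal X_r$ is then $d\sigma_0^2$ when all the other terms are known. Corollary 1 shows that up to $n^{1-\eta}$ unknown interfering terms cost nothing to leading order.

**Corollary 2** (nearly generic rank). Assume (H1), (H2), $R\le n/(4Q^6)$, $\mu\ge2Q^3\sigma$ and $1\le T\le n$. Then the conclusions of Theorem 4 hold with $\Delta=2$ and $\varepsilon=1/(2Q^3)$, at a cost of $T^2n^{O(\log\log n)}$ operations.

*Proof.* These parameters satisfy (4), and $(CQ)^{(N-1)Q}=n^{O(\log\log n)}$. ∎

**Remark 3.** Isotropy enters only through the bound on $\mathbb EW_r^2$ in (1). If $\mathbb E\,aa^*=\Sigma$, then $\mathbb EW_r^2\preceq e^N\|\Sigma\|^QI$. Theorem 4 then holds with the rank condition $R\le\varepsilon^2\|\Sigma\|^{-Q}$. This still exceeds $\sqrt n$ by a power of $n$, in polynomial time, whenever $\|\Sigma\|<N^{-1/2}$.

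### 6.3. A non-iterative algorithm in the case of comparable weights

When the weights have similar sizes, one scan suffices to estimate the factors, and the rank can be larger. For unit rank-one tensors, put $D(x,y)^2=\sum_q\theta_q^2$, where $\theta_q=\arccos|\langle x_q,y_q\rangle|$. This is a metric up to phases.

**Theorem 5.** Fix $\kappa\ge1$. Assume (H1), (H2), $1\le|\lambda_r|\le\kappa$ and

$$R\le\frac{c\,n}{\kappa^2Q\log Q},\qquad\max_k|\mathcal N_k|^2\le\frac{c}{Q\log Q},$$

where $c$ is a sufficiently small constant. With probability at least $1-C/Q$, one can compute in $n^{O(\log\log n)}$ operations $R$ unit rank-one tensors that, after relabeling, satisfy $D(g_r,a_r)^2\le1/2$. The mean squared angular error of the factor columns is therefore at most $1/(2Q)$.

*Proof.* Apply Theorem 1 with $\mathbb G=\mathbb G_{1.1}$ and $\varepsilon^2=c/(\kappa^2Q\log Q)$. The quantity

$$\langle g,\mathcal Y\rangle-\lambda_{r(g)}\langle g,a_{r(g)}\rangle$$

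is linear in $s$. Since $|\langle g,a_i\rangle|\le\|W_ig\|$, its matrix $\nabla$ has Frobenius norm at most $C\sqrt{c/(Q\log Q)}$. Use Lemma 2 with $\ell^2=\log(Q|\mathbb G|)\le CQ\log Q$. For small $c$, all these quantities have modulus at most $1/20$ with probability at least $1-1/Q$.

Keep the grid points with $|\langle g,\mathcal Y\rangle|\ge1/2$. Each satisfies $|\langle g,a_{r(g)}\rangle|\ge0.45/\kappa$. Since $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$, its distance to $a_{r(g)}$ is bounded in terms of $\kappa$. For each $r$, the point supplied by Lemma 1 has $r(g)=r$, by part 3 of Theorem 1, and is kept.

Part 1 of Theorem 1 and the inequality $(1+\cos\theta)/2\ge e^{-\theta^2/2}$ give $D(a_r,a_i)^2\ge8c_0\log n$ for $r\neq i$. The relation $D\le Q^{1/4}$ therefore splits the kept points into exactly $R$ classes. In each class, choose $g_r$ maximizing $|\langle g,\mathcal Y\rangle|$. Then $|\langle g_r,a_r\rangle|\ge1/1.1-1/10>0.8$, so $D(g_r,a_r)^2\le2\log(1.25)<1/2$. ∎

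## 7. Conclusion

For random factors of fixed dimension and weights with random signs, a high-order CPD can be computed at ranks where every third-order reshaping has lost it. Polynomial time suffices up to rank $n^{1-\eta}$, and time $n^{O(\log\log n)}$ suffices up to $n/(4Q^6)$.

These results are asymptotic and average-case. The cost is polynomial in the number of entries, not in the order. The constants have not been optimized, and we make no claim about performance at the orders simulated in [1]. It remains open whether polynomial time suffices at rank $n/\mathrm{polylog}(n)$, and whether the barrier can be crossed for generic rather than random factors.

## 8. Appendix

### 8.1. Proof of Theorem 1

*Part 1.* By (H1) and dominated convergence, there is an integer $k\ge N$ such that two independent samples satisfy

$$\mathbb E\Big(\frac{1+|\langle a,a'\rangle|}{2}\Big)^k\le N^{-4}.$$

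Put $c_0=1/(4k)$ and $\tau=n^{-1/k}$. By Markov's inequality, a given product in part 1 exceeds $\tau$ with probability at most $n^{-4}/\tau^k=n^{-3}$. There are at most $n^2$ pairs.

*Parts 2 and 3.* Let $w,w'$ be the one-mode factors of $W$ associated with unit vectors $a,a'$, and put $\gamma=|\langle a,a'\rangle|$. We have $w^2\preceq aa^*+I/Q$ and $\|aa^*+a'a'^*\|=1+\gamma$. Hence, for a unit vector $y$ and $Q\ge N$,

$$\|wy\|\,\|w'y\|\le\frac{1+\gamma}2+\frac1Q,\qquad\operatorname{tr}(w^2w'^2)\le\gamma^2+\frac3Q.$$

Both right-hand sides are at most $\frac{1+\gamma}{2}(1+6/Q)$. Multiply over the modes. On the event of part 1, for $r\ne i$ and every unit rank-one $g$,

$$\|W_rg\|\,\|W_ig\|\le e^6\tau,\qquad\|W_rW_i\|_F^2=\operatorname{tr}(W_r^2W_i^2)\le e^6\tau.$$

In particular, $\|W_ig\|^2\le e^6\tau$ for $i\ne r(g)$. The sums in parts 2 and 3 are thus bounded by

$$\sum_{i\ne r}\min\big(\operatorname{tr}(W_r^2W_i^2),e^6\tau\big)\qquad\text{and}\qquad\sum_i\min\big(\|W_ig\|^2,e^6\tau\big).$$

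The summands are independent, conditionally on $a_r$ in the first sum. By (1), each sum has mean at most $e^{2N}\varepsilon^2$. By Lemma 3, it exceeds $6e^{2N}\varepsilon^2$ with probability at most $\exp(-c\varepsilon^2/\tau)\le\exp(-cn^{2c_0})$. A union bound over at most $n+e^{Q^2}$ sums shows that the event $\Omega$ on which parts 1–3 hold has probability at least $1-2/n$.

*Part 4.* We use decoupling by a random bipartition, as in [20]. For $S\subseteq\{1,\dots,R\}$, let $A_S$ retain the blocks $A_{ri}$ with $r\in S$ and $i\notin S$, all other blocks being zero. Then $A$ is four times the average of $A_S$ over all $S$. With $H_S=\sum_{r\in S}W_r^2$,

$$\|A_S\|^2=\Big\|\sum_{i\notin S}M_i\Big\|,\qquad M_i=H_S^{1/2}W_i^2H_S^{1/2}.$$

On $\Omega$, part 2 gives $\operatorname{tr}M_i\le C\varepsilon^2$. Condition on the terms in $S$, and apply Lemma 3 to the independent matrices $M_i\mathbf 1\{\operatorname{tr}M_i\le C\varepsilon^2\}$. By (1),

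$$\mathbb E\big[\|A_S\|^2\mathbf 1_\Omega\big]\le C\varepsilon^2\,\mathbb E\|H_S\|+C\varepsilon^2\log n.$$

A second application of Lemma 3 gives $\mathbb E\|H_S\|\le C\varepsilon^2+\log n$. By convexity, $\mathbb E[\|A\|^2\mathbf 1_\Omega]\le C\varepsilon^2Q$. Markov's inequality proves part 4. ∎

### 8.2. Proof of Theorem 2

For $u\in V=\bigoplus_qa_q^\perp$, put $p(u)=\bigotimes_q(a_q+u_q)$. The set $\mathbb B(a)$ consists of the nonzero multiples of $Wp(u)=p(\delta u)$ with $\|u\|\le1$.

The map $p$ is holomorphic and satisfies $\|p(u)\|\le e^{\|u\|^2/2}$. By Cauchy's estimates, its derivatives of order at most three are bounded on the unit ball by absolute constants. Define

$$\psi(u,\omega)=Dp(u)^*\omega\in V,\qquad\varphi_q(u,\omega)=\langle p(u^{[q]}),\omega\rangle,$$

where $u^{[q]}$ is $u$ with its $q$-th block set to zero. Testing the fiber against $a_q$ and against $a_q^\perp$, and using $W\mathcal F=\lambda\omega/Q$, gives

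$$f_q(\mathcal Z,p(\delta u))=\lambda\big[(1+\varphi_q/Q)\,a_q+\delta\psi_q\big].$$

A power step is therefore the map $u\mapsto\Psi(u,\omega)$ with blocks

$$\Psi_q=\frac{\psi_q}{1+\varphi_q/Q}.$$

Let $\|u\|\le1$ and $\|\omega\|\le1/4$. Then $|\varphi_q|\le1/2$. The scalars $(1+\varphi_q/Q)^{-1}$ and their first two derivatives are bounded uniformly in $q$. The map $\psi$ and its first two derivatives are bounded in the norm of $V$. Multiplying blocks by scalars is a bounded bilinear map $\ell_\infty\times V\to V$. Hence the first two derivatives of $\Psi$ are bounded by an absolute constant. Since $\psi$ is linear in $\omega$, we also have

$$\|\Psi\|+\|D_u\Psi\|\le C\|\omega\|.$$

For a small absolute $\omega_0$ and $\|\omega\|\le\omega_0$, the map $\Psi(\cdot,\omega)$ is thus a $\frac12$-contraction of the unit ball into its interior. Its $K$-th iterate is within $2^{1-K}$ of its fixed point $u(\omega)$. The implicit function theorem gives $Du=(I-D_u\Psi)^{-1}D_\omega\Psi$. Thus the first two derivatives of $u$ are bounded, $u(0)=0$, and $Du(0)=Dp(0)^*$.

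The estimate attached to the direction $p(\delta u)$ is $\lambda W(a+H(u,\omega))$, where

$$H(u,\omega)=\frac{1+\langle p(u),\omega\rangle/Q}{\|p(\delta u)\|^2}\,p(u)-a.$$

The denominator is at least one, so the first two derivatives of $H$ are bounded. Put $h(\omega)=H(u(\omega),\omega)$. Then $h(0)=0$, the derivative bounds hold, and (2) follows. Decreasing $\omega_0$ ensures $\|h\|\le1/10$.

Finally, $\Pi(a)=\Pi^{(0)}+\Pi^{(1)}$, where $\Pi^{(0)}=aa^*$ and $\Pi^{(1)}=Dp(0)Dp(0)^*$. Differentiation gives $Dh(0)=\Pi^{(0)}/Q+\Pi^{(1)}$. The operator $W$ equals $1$ on the range of $\Pi^{(0)}$ and $Q^{-1/2}$ on the range of $\Pi^{(1)}$. Therefore

$$\lambda W\,Dh(0)\,\omega=QW\,Dh(0)\,W\mathcal F=\Pi(a)\mathcal F.$$

Taylor's formula bounds the remainder by $C|\lambda|\|\omega\|^2$, which is (3). ∎

### 8.3. Proof of Theorem 3

*Step 1: the local maps.* By construction, $\Phi_{r,t}(-\lambda,-z)=-\Phi_{r,t}(\lambda,z)$. We claim that, for an absolute constant $C_1\ge1$ and all $\lambda,z$,

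$$\|\Phi_{r,t}\|\le C_1\mu_t,\qquad\|D_z\Phi_{r,t}\|\le C_1Q,\qquad\|D_z^2\Phi_{r,t}\|\le C_1Q^2/\mu_t. \tag{12}$$

This is clear if $|\lambda|<\mu_t/2$. Otherwise, (6) gives

$$\|\omega\|\le\frac{C\mu_t}{|\lambda|},\qquad\|D_z\omega\|\le\frac{CQ}{|\lambda|},\qquad\|D_z^2\omega\|\le\frac{CQ^2}{|\lambda|\mu_t}.$$

Also, $\|a_r+W_rh_r(\omega)\|$ lies in $[0.9,1.1]$. If $\mu_t/2\le|\lambda|\le3\mu_t$, then $\Phi_{r,t}/\lambda$ is a function of $\omega$ that is bounded together with its first two derivatives. If $|\lambda|>3\mu_t$, then $\Phi_{r,t}=-\lambda h_r(\omega)$, with $\|h_r(\omega)\|\le C\|\omega\|$. The chain rule gives (12) in both cases.

*Step 2: proof of (8).* We show by induction that $\|\nabla\xi^t\|\le4C_1\mu_t$ for every $s$. For $t=0$, the nonzero columns are orthogonal and have norm at most $2\mu_0$.

Put $U=[W_1\ \cdots\ W_R]$. Since $U^*U=A+\operatorname{diag}(W_r^2)$, we have $\|U\|^2\le2$. The vector $z=(W_r\mathcal F_r^t)_r$ equals $A\xi^t+U^*\mathcal N$, and $\|\nabla\mathcal N\|\le2\sigma$. Part 4 of Theorem 1 bounds the whole matrix $\nabla z$. Part 2, together with (1), bounds each of its block rows:

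$$\|\nabla z\|\le C(\varepsilon Q\mu_t+\sigma),\qquad\|\nabla z_r\|_F\le C(\varepsilon\mu_t+\sigma).$$

By (4), both bounds are at most $b=\mu_{t+1}/Q$ for large $Q$. Writing $y_{rk}=z_r(s)-z_r(s^{(k)})$, we obtain

$$\sum_r\|y_{rk}\|^2\le b^2\quad\text{for every }k,\qquad\sum_k\|y_{rk}\|^2\le b^2\quad\text{for every }r. \tag{13}$$

Split the $(r,k)$ block of $\nabla\xi^{t+1}$ into three parts.

- The first is $\Phi_{r,t+1}(\lambda_r(s),z_r(s^{(k)}))-\Phi_{r,t+1}(\lambda_r(s^{(k)}),z_r(s^{(k)}))$. It vanishes unless $k=r$. By (12), the resulting matrix has norm at most $2C_1\mu_{t+1}$.
- The second is $D_z\Phi_{r,t+1}(\lambda_r(s),z_r(s))\,y_{rk}$. The derivative does not depend on $k$. The resulting matrix is a block diagonal matrix times $\nabla z$, and has norm at most $C_1Qb$.
- The third is the Taylor remainder, of norm at most $C_1Q^2\|y_{rk}\|^2/\mu_{t+1}$. By (13), every row sum and every column sum of these norms is at most $C_1Q^2b^2/\mu_{t+1}$. Schur's test gives the same bound for the norm of the resulting matrix.

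The three bounds add up to $4C_1\mu_{t+1}$, which completes the induction.

*Step 3: concentration.* By (7) and Step 1, $\xi^t$ is an odd function of $s$. So are all the vectors in (9) and (10), because $r(g)$ depends only on the factors. By (8), part 2 of Theorem 1 and (1),

$$\|\nabla\big(W_r(\mathcal F_r^t-\mathcal N)\big)\|_F\le C\varepsilon\mu_t,\qquad\|\nabla(W_r\mathcal N)\|_F\le C\sigma.$$

The vector in (10) has $QN$ coordinates. Each has the form

$$\langle g',\mathcal N\rangle+\sum_{i\ne r(g)}\langle W_ig',\xi_i^t\rangle,$$

where $g'$ is $g$ with one factor replaced by a canonical basis vector. The one-mode factors of $W_i$ have singular values in $[\delta,1]$, so $\|W_ig'\|\le\sqrt Q\|W_ig\|$. By (8) and part 3 of Theorem 1, the matrix $\nabla$ of this vector has Frobenius norm at most

$$C\sqrt Q\,\big(\sigma+\sqrt Q\,\varepsilon\mu_t\big)\le\frac{C\mu_t}{\Delta Q^2}.$$

Apply Lemma 2 with $\ell=Q$. There are at most $(T+1)(2R+|\mathbb G_\Delta|)\le e^{CQ\log Q}$ events, each failing with probability at most $e^{-Q^2}$. This proves (9) and (10). ∎

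### 8.4. Proof of Theorem 4

Condition (4) implies $\Delta\le n^{c_0}\le e^Q$, so Lemma 1 applies and $|\mathbb G_\Delta|\le e^{Q^2}$. Condition (5) does not depend on $s$. We may therefore work on the events of Theorems 1 and 3.

We show that the algorithm follows the recursion (7). More precisely, the following properties hold after stage $t$.

**(a)** The listed pairs carry distinct labels $r$. The direction labeled $r$ lies in $\mathbb B(a_r)$, and $|\lambda_r|\ge\mu_t/(8\Delta)$.

**(b)** Put $\widehat{\mathcal X}_r=0$ for unlisted $r$, and $\widehat\xi_r^t=W_r^{-1}(\mathcal X_r-\widehat{\mathcal X}_r)$. Then $\|\widehat\xi^t-\xi^t\|\le\mu/n^2$.

**(c)** For every $r$, $\mathcal X_r-\widehat{\mathcal X}_r=\beta_ra_r+\mathcal D_r$, with $|\beta_r|\le|\lambda_r|$ and $\|\mathcal D_r\|\le C_2\mu_t/(\Delta Q^{3/2})$.

The constant $C_2$ is fixed below. All three properties hold at $t=0$. Assume that they hold after stage $t-1$, and put

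$$\widehat{\mathcal F}_r=\mathcal N+\sum_{i\ne r}(\mathcal X_i-\widehat{\mathcal X}_i).$$

By (b) and $\|U\|^2\le2$, this tensor is within $2\mu/n^2$ of $\mathcal F_r^{t-1}$. Hence (9) and (10) hold with $\widehat{\mathcal F}_r$ in place of $\mathcal F_r^t$, with larger constants that depend on neither $t$ nor $C_2$. In particular,

$$\|W_r\widehat{\mathcal F}_r\|\le CQ(\varepsilon\mu_t+\sigma)\le\frac{C\mu_t}{\Delta Q^2}. \tag{14}$$

*The scan introduces no false direction.* Suppose that $g$ passes the test, and let $r=r(g)$. We have $\mathcal E=\beta_ra_r+\mathcal D_r+\widehat{\mathcal F}_r$. Each fiber of $\mathcal D_r$ at $g$ has norm at most $\|\mathcal D_r\|$. By (c) and (10),

$$f_q(\mathcal E,g)=\beta_r\Big(\prod_{j\ne q}\langle g_j,a_{rj}\rangle\Big)a_{rq}+e_q,\qquad\Big(\sum_q\|e_q\|^2\Big)^{1/2}\le\frac{(C+C_2)\mu_t}{\Delta Q}.$$

Since $\langle g,\mathcal E\rangle=\langle g_1,f_1(\mathcal E,g)\rangle$, the test implies $|\beta_r\langle g,a_r\rangle|\ge\mu_t/(8\Delta)$ for large $Q$. The same lower bound holds for $|\lambda_r|$ and for the modulus of each coefficient of $a_{rq}$ displayed above.

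The power step therefore produces a multiple of $\bigotimes_q(a_{rq}+v_q)$, with $v_q\perp a_{rq}$ and $\sum_q\|v_q\|^2=O(Q^{-2})$. It lies in $\mathbb B(a_r)$.

Two unit tensors in the same set $\mathbb B(a_r)$ have correlation $1-o(1)$. By part 1 of Theorem 1, unit tensors in sets with different labels have correlation $o(1)$. The new direction is thus appended exactly when label $r$ is absent from the list.

*The scan misses no strong term.* Suppose that $r$ was unlisted at the start of the stage and that $|\lambda_r|\ge\mu_t/2$. Choose $g\in\mathbb G_\Delta$ with $|\langle g,a_r\rangle|\ge1/\Delta$. Then $\|W_rg\|\ge1/\Delta\ge Q^3\varepsilon$, so part 3 of Theorem 1 forces $r(g)=r$. By (10),

$$|\langle g,\mathcal E\rangle|\ge\frac{\mu_t}{2\Delta}-\frac{C\mu_t}{\Delta Q}\ge\frac{\mu_t}{4\Delta}.$$

After the scan, every $r$ with $|\lambda_r|\ge\mu_t/2$ is therefore listed.

*The refit.* For a listed $r$, the tensor being refitted is $\mathcal Z=\mathcal X_r+\widehat{\mathcal F}_r$. By (14) and $|\lambda_r|\ge\mu_t/(8\Delta)$, we have $\|QW_r\widehat{\mathcal F}_r/\lambda_r\|\le C/Q\le\omega_0$. Theorem 2 applies, and (a) is preserved. It also gives

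$$0.8\,|\lambda_r|\le\|\widetilde{\mathcal X}_r\|\le1.2\,|\lambda_r|. \tag{15}$$

If $|\lambda_r|<\mu_t/2$, then $\widehat{\mathcal X}_r=0$ whether or not $r$ is listed. In that case $\widehat\xi_r^t=\lambda_ra_r=\xi_r^t$.

Now let $|\lambda_r|\ge\mu_t/2$. By (14), the cutoff in (6) is inactive at $z=W_r\widehat{\mathcal F}_r$. The choice of $K$ gives $|\lambda_r|2^{-K}\le\mu/n^3$. It follows from (2) that

$$\big\|\widehat\xi_r^t-\Phi_{r,t}(\lambda_r,W_r\widehat{\mathcal F}_r)\big\|\le C\mu/n^3.$$

Here we used that $\chi$ is Lipschitz when $|\lambda_r|\le3\mu_t$, and that both subtraction weights equal one when $|\lambda_r|>3\mu_t$. By (12) and part 4 of Theorem 1,

$$\|\widehat\xi^t-\xi^t\|\le C_1Q\|A\|\,\|\widehat\xi^{t-1}-\xi^{t-1}\|+C\sqrt R\,\mu/n^3\le\mu/n^2.$$

This proves (b).

For the same indices $r$, (2) and (3) give

$$\|\widetilde{\mathcal X}_r-\mathcal X_r-\Pi_r\widehat{\mathcal F}_r\|\le\frac{CQ^2\|W_r\widehat{\mathcal F}_r\|^2}{\mu_t}+\frac{C\mu}{n^3}. \tag{16}$$

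Combining this with (1) and (14) yields

$$\|\widetilde{\mathcal X}_r-\mathcal X_r\|\le\frac{C_2\mu_t}{\Delta Q^{3/2}}. \tag{17}$$

We take (17) as the definition of $C_2$. There is no circularity, since the constants in (14) and (16) do not involve $C_2$. If $\alpha\in[0,1]$ is the subtraction weight, then

$$\mathcal X_r-\widehat{\mathcal X}_r=(1-\alpha)\lambda_ra_r+\alpha(\mathcal X_r-\widetilde{\mathcal X}_r).$$

This proves (c) and completes the induction.

*The output.* At the last stage, $\mu_T=\mu$. By (15), every term with $|\lambda_r|\ge2\mu$ is returned, and none with $|\lambda_r|<\mu/2$ is. The first bound in (11) is (17). For the second, (1) and (9) give

$$\|\Pi_r(\widehat{\mathcal F}_r-\mathcal N)\|\le CQ^{3/2}\varepsilon\mu.$$

By (14), the right-hand side of (16) is at most $C(Q^4\varepsilon^2\mu+Q^4\sigma^2/\mu+\mu/n^3)$. By (4), the first and last of these terms are $O(Q^{3/2}\varepsilon\mu)$. This proves (11).

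*The cost.* The list never has more than $R\le n$ entries. One scan costs $O(Qn|\mathbb G_\Delta|)$ operations, and one refit costs $O(RKQn)$. There are $T$ stages, with $K\le T+CQ$. The powers of $Q$ and $n$ can be absorbed into the constant $C$ in the bound of Lemma 1, because $Q/\log\Delta\ge1$. This gives the stated cost. ∎

## References

[1] Y. Zniyed, R. Boyer, A. L. F. de Almeida, G. Favier, High-order tensor estimation via trains of coupled third-order CP and Tucker decompositions, *Linear Algebra Appl.* 588 (2020) 304–337.

[2] I. V. Oseledets, Tensor-train decomposition, *SIAM J. Sci. Comput.* 33 (2011).

[3] C. Bocci, L. Chiantini, G. Ottaviani, Refined methods for the identifiability of tensors, *Ann. Mat. Pura Appl.* 193 (2014).

[4] S. E. Leurgans, R. T. Ross, R. B. Abel, A decomposition for three-way arrays, *SIAM J. Matrix Anal. Appl.* 14 (1993).

[5] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan, Smoothed analysis of tensor decompositions, *STOC*, 2014.

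[6] N. Johnston, B. Lovitz, A. Vijayaraghavan, Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond, *FOCS*, 2023.

[7] P. K. Kothari, A. Moitra, A. S. Wein, Overcomplete tensor decomposition via Koszul–Young flattenings, arXiv:2411.14344.

[8] T. Ma, J. Shi, D. Steurer, Polynomial-time tensor decompositions with sum-of-squares, *FOCS*, 2016.

[9] A. S. Wein, Average-case complexity of tensor decomposition for low-degree polynomials, arXiv:2211.05274.

[10] Tensor decomposition beyond the spectral threshold, arXiv:2612.07768, 2026.

[11] T. Jiang, N. D. Sidiropoulos, J. M. F. ten Berge, Almost-sure identifiability of multidimensional harmonic retrieval, *IEEE Trans. Signal Process.* 49 (2001).

[12] E. Richard, A. Montanari, A statistical model for tensor PCA, *NIPS*, 2014.

[13] R. Ge, T. Ma, Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms, *APPROX/RANDOM*, 2015.

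[14] Q. Li, A. Prater, L. Shen, G. Tang, A super-resolution framework for tensor decomposition, arXiv:1602.08614.

[15] S. He, H. Hu, B. Jiang, Z. Li, Approximating tensor norms via sphere covering: bridging the gap between primal and dual, *SIAM J. Optim.* 33 (2023).

[16] J. A. Högbom, Aperture synthesis with a non-regular distribution of interferometer baselines, *Astron. Astrophys. Suppl.* 15 (1974).

[17] J. Li, P. Stoica, Efficient mixed-spectrum estimation with applications to target feature extraction, *IEEE Trans. Signal Process.* 44 (1996).

[18] L. De Lathauwer, B. De Moor, J. Vandewalle, On the best rank-1 and rank-$(R_1,\dots,R_N)$ approximation of higher-order tensors, *SIAM J. Matrix Anal. Appl.* 21 (2000).

[19] E. J. Candès, Y. Plan, Near-ideal model selection by $\ell_1$ minimization, *Ann. Statist.* 37 (2009).

[20] J. Bourgain, L. Tzafriri, Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis, *Israel J. Math.* 57 (1987).

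[21] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[22] J. A. Tropp, An introduction to matrix concentration inequalities, *Found. Trends Mach. Learn.* 8 (2015).
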